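# Certified robustness in every linear representation: Gaussian smoothing has the optimal exponent unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify a much smaller radius than the one at which the base network is robust. Low rank representations have been proposed to reduce this loss. We determine the exponent of the unavoidable loss in each representation, in the worst case over ReLU networks and data distributions. Our lower bounds apply to every efficient certified defense, including those that read the weights, sample the data and deploy a different classifier.

Fix a projection $\Pi$ of $\mathbb R^n$ with polynomial bit size, an efficiently computable norm in which the network is robust, and a norm in which certificates are required. Assume both norms are within $2^{\mathrm{poly}(n)}$ of the Euclidean norm. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size defense improves on Gaussian smoothing with the best covariance by a factor $n^\delta$, for any constant $\delta>0$. Up to such factors, the optimal loss for $\ell_\infty$ robustness is $\sqrt{\operatorname{rank}\Pi}$. The optimal loss in passing from $\ell_2$ robustness to $\ell_\infty$ certificates is $\sum_i\sqrt{\Pi_{ii}}$.

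Without a projection we obtain an equivalence. Suppose that the given network is correct at $\ell_\infty$ radius $0.49$ around every data point in $[0,1]^n$. A polynomial-time defense that always has certified accuracy noticeably above $1/2$ at radius $n^{-1/2+\delta}$, for a constant $0<\delta<1/2$, exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

A certified defense returns a prediction together with a guarantee that small perturbations of the input cannot change it. Randomized smoothing [LAG+19, CRK19] gives such guarantees for any network, at a price. If the network is constant on an $\ell_\infty$ ball of radius $\rho$ in $\mathbb R^n$, smoothing is only sure to certify a radius of about $\rho/\sqrt n$. Other noise distributions meet the same barrier [BDMZ20, KLGF20, YDH+20].

Awasthi, Jain, Rawat and Vijayaraghavan [AJRV20] obtained better certificates using classifiers $f(\Pi x)$, where $\Pi$ is a low rank projection. They add isotropic noise in the range of $\Pi$ and divide the certified $\ell_2$ radius by $\|\Pi\|_{\infty\to2}$. They also suggest that convex relaxations could give stronger guarantees. This raises two questions. Which parameter of a representation governs the certifiable radius? Can an efficient method that looks inside the network do substantially better than smoothing?

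The NP-hardness of verification [KBD+17, WZC+18] does not answer the second question, because a defense may replace the classifier. A hard-to-find adversarial example is no obstacle if the defense can erase it, as smoothing often does.

**The model.** A *geometry* consists of a nonzero orthogonal projection $\Pi$ of $\mathbb R^n$ and two norms, $\|\cdot\|_{\rm mar}$ and $\|\cdot\|_{\rm cert}$. Every linear map factors through the projection onto its row space, so this covers all linear representations. A sequence of geometries, one for each $n$, is *efficient* if:

- $\Pi$ has rational entries with $\mathrm{poly}(n)$ bits;
- both norms are within a factor $2^{\mathrm{poly}(n)}$ of $\|\cdot\|_2$;
- circuits of size $\mathrm{poly}(n,b)$ evaluate $\|\cdot\|_{\rm mar}$ to $b$ bits on $b$-bit rational inputs.

An *instance* is a ReLU network $f$ with rational weights and a thresholded output in $\{0,1\}$, together with a circuit that samples a labeled distribution $D$. It has *margin* $\rho$ if $f(\Pi(x+z))=y$ for every $(x,y)$ in the support of $D$ and every $\|z\|_{\rm mar}\le\rho$.

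A *defense* $\mathcal A$ is a randomized algorithm that receives an instance, a random training seed $\omega$ and a point $x$. It outputs a label or abstains. Fix a constant $\beta\in(0,1/4)$ throughout. The defense is *sound at radius* $\varepsilon$ if, for every instance and seed, there is a classifier $g:\mathbb R^n\to\{0,1\}$ such that for every input $x$,

$$\Pr\big[\mathcal A\text{ outputs a label }y,\text{ and }g(x+z)\ne y\text{ for some }\|z\|_{\rm cert}\le\varepsilon\big]\le\beta .$$

The classifier $g$ need not resemble $f$ or factor through $\Pi$. The *certified accuracy* is the probability, over $(x,y)\sim D$ and all of the defense's randomness, that it outputs $y$ at $x$.

We say that $\mathcal A$ *converts margin $\rho$ into radius $\varepsilon$* if it is sound at radius $\varepsilon$ and has certified accuracy at least $1/2+\beta$ on every instance of margin $\rho$. Its *loss* is $\rho/\varepsilon$. The model includes smoothing with any noise or denoiser, convex relaxations, and certified retraining or distillation.

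**Our Contributions.** There are three main results.

*Gaussian smoothing has the optimal exponent in every efficient geometry.* We associate a number $G$ with each geometry, such that Gaussian smoothing with the best covariance has loss $O(G)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size defense has loss $G/n^\delta$ for a constant $\delta>0$ (Theorem 4.2). The geometry is prescribed, and the reduction chooses only the network and the data.

*The parameters that govern a representation.* For a projection of rank $r$, Proposition 2.2 gives the following values.

| Margin | Certificate | $G$ |
|---|---|---|
| $\ell_2$ | $\ell_2$ | $\Theta(\sqrt r)$ |
| $\ell_\infty$ | $\ell_\infty$ | $\sqrt r$, up to $O(\sqrt{\log n})$ |
| $\ell_2$ | $\ell_\infty$ | $\Theta\big(\sum_i\sqrt{\Pi_{ii}}\big)$ |
| $\ell_p$, with $\Pi=I$ | $\ell_p$ | $n^{\max(1/2,1/p)}$, up to $O(\sqrt{\log n})$ |

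Under the same assumption, the $\ell_2$ smoothing of [AJRV20] therefore has the optimal exponent. For some projections its $\ell_\infty$ translation is polynomially worse than optimal, and diagonal noise removes this gap.

*Breaking the $\sqrt n$ barrier is NP-hard.* For data in $[0,1]^n$ and constant $0<\delta<1/2$, it is NP-hard to distinguish two cases (Theorem 4.1). In the first, the given network has $\ell_\infty$ margin $0.49$. In the second, every classifier has robust accuracy at most $1/2$ at radius $n^{-1/2+\delta}$. It follows that a polynomial-time defense can improve the exponent of smoothing exactly when $\mathrm{NP}\subseteq\mathrm{BPP}$.

The proofs have two ingredients. The first turns a system of equations into a labeled code *together with a decoder*. If the system is unsatisfiable, the decoder recovers the label despite many errors. If it is satisfiable, every codeword is very close to a codeword of the opposite label. The second shows that whenever no Gaussian noise works well, the geometry contains a Hamming cube in which this code can be placed.

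## 2 Certified Robustness via Gaussian Smoothing

Let $V$ be the range of $\Pi$ and let $r=\dim V$. Let $K$ and $B$ be the images under $\Pi$ of the unit balls of $\|\cdot\|_{\rm mar}$ and $\|\cdot\|_{\rm cert}$. Write $\|\cdot\|_K$ for the norm on $V$ with unit ball $K$.

Call a covariance $\Sigma$ on $V$ *admissible* if $\Sigma\succeq vv^\top$ for every $v\in B$. Equivalently, $\Sigma$ is invertible and $v^\top\Sigma^{-1}v\le1$ on $B$. Define

$$G=G(K,B)=\min_{\Sigma\text{ admissible}}\ \mathbb E_{\xi\sim N(0,\Sigma)}\|\xi\|_K. \tag{1}$$

The minimum exists by compactness. The following is standard smoothing with a minimizer $\Sigma$. Here $\rho>0$ is a constant, and $[\cdot]$ rounds to a sufficiently fine grid of mesh $2^{-\mathrm{poly}(n)}$.

> **Algorithm 1: Smoothing with the best covariance**
>
> 1. Set $\sigma=\rho/(200G)$.
> 2. Evaluate $f(\Pi[\Pi x+\xi])$ for $O(\log(1/\beta))$ independent samples $\xi\sim N(0,\sigma^2\Sigma)$.
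> 3. Output a label if it receives at least $85\%$ of the votes. Otherwise abstain.

**Proposition 2.1.** *In every efficient geometry, Algorithm 1 has polynomial-size randomized circuits and is sound at radius $\rho/(400G)$. Its certified accuracy is at least $1-\beta$ on every instance of margin $\rho$.*

**Proposition 2.2.** *Let $c_0=\sqrt{2/\pi}$.*

*(a) If both norms are $\ell_2$, then $c_0\sqrt r\le G\le\sqrt r$.*

*(b) If both norms are $\ell_\infty$, then $c_0\sqrt r\le G\le\sqrt{2r\ln(2n)}$.*

*(c) For $\ell_2$ margin and $\ell_\infty$ certificates, $c_0\sum_i\sqrt{\Pi_{ii}}\le G\le\sum_i\sqrt{\Pi_{ii}}$.*

*(d) If $\Pi=I$ and both norms are $\ell_p$, then $c_0\le G/n^{\max(1/2,1/p)}\le\sqrt{2\ln(2n)}$.*

Both propositions are proved in Appendix A. The upper bound in (c) uses independent noise on the input coordinates, with variances proportional to $1/\sqrt{\Pi_{ii}}$.

**Comparison with the $\infty\to2$ norm.** In case (c), the best isotropic covariance gives the value $\Theta(\sqrt r\,\|\Pi\|_{\infty\to2})$ in (1). Let $V$ be spanned by $e_1,\dots,e_{r-1}$ and $e_r+\dots+e_n$, with $r=\lfloor\sqrt n\rfloor$. Then $\|\Pi\|_{\infty\to2}=\sqrt n$, so the isotropic value is $\Theta(n^{3/4})$. In contrast, $\sum_i\sqrt{\Pi_{ii}}\le2\sqrt n$.

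## 3 Methods for Proving Hardness

### 3.1 A hard code that comes with a decoder

We start from the NP-complete problem of satisfying a system $\mathcal Q$ of quadratic equations over $\mathbb F_2$. Write $|\cdot|$ for Hamming weight.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there are $\kappa>0$ and a deterministic polynomial-time algorithm with the following property. Its input is a sufficiently large $m$, in unary, and a system $\mathcal Q$ in at most $m^\kappa$ variables. It outputs a basis of a linear code $\mathcal C\subseteq\mathbb F_2^m$, a linear map $\lambda:\mathcal C\to\mathbb F_2$, and a circuit $\mathrm{Dec}$, such that:*

*(a) If $\mathcal Q$ is unsatisfiable, then $\mathrm{Dec}(c+e)=\lambda(c)$ for all $c\in\mathcal C$ and all $|e|\le m^{1-\eta}$.*

*(b) If $\mathcal Q$ is satisfiable, then some $d\in\mathcal C$ has $\lambda(d)=1$ and $|d|\le m^\eta$.*

The distance gap alone is known: Song [Son26] proved that nearest codeword is NP-hard to approximate within $m^{1-\epsilon}$. Our application also needs the decoder, because the decoder becomes the robust network.

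**Description of the code.** Let the variables be $z_1,\dots,z_k$. The letter $S$ ranges over subsets of $[k]$ of size at most two, and $z^S=\prod_{i\in S}z_i$. Each equation $Q\in\mathcal Q$ has the form $\sum_SQ_Sz^S=0$.

The construction has integer parameters $h,s\ge2$. Put $t=\lfloor h^s/3\rfloor$, and let $q$ be the least power of two with $q\ge4shk$. Let $\mathbb L=\mathbb F_q(\alpha)$ be an extension of degree $k$. The elements $\alpha_i=\alpha^{i-1}$, for $i\in[k]$, are linearly independent over $\mathbb F_q$. For $p\in\mathbb F_q$, let $\Lambda_p$ be the polynomial of degree less than $q$ that equals $1$ at $p$ and $0$ on the rest of $\mathbb F_q$.

A *table* $\tau$ has an entry $\tau(p,w,S)\in\mathbb F_2$ for each $p\in\mathbb F_q$, each $w\in\mathbb F_q^s$ and each $S$. For $P\in\mathbb L[w_0,\dots,w_{s-1}]$, define

$$\tau_S(P)=\sum_{p,w}\Lambda_p(\alpha)\,\tau(p,w,S)\,P(w),\qquad P^*(X)=P(X,X^h,\dots,X^{h^{s-1}}).$$

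Let $\mathcal P_j$ consist of the polynomials of degree at most $j(h-1)$ in each variable. By base-$h$ expansion, $P\mapsto P^*$ is a bijection from $\mathcal P_1$ to the univariate polynomials of degree less than $h^s$. Denote its inverse by $A\mapsto\widehat A$.

For $R\in\mathcal P_1$, say that $(\tau,R)$ *passes* if:

- **(T0)** $\tau_S(RP)=0$ for all $S$ and all $P\in\mathcal P_3$ with $P^*=0$.
- **(T1)** $\tau_S(R^2P^2)=\tau_S(RP)^2$ for all $S$ and all $P\in\mathcal P_1$.
- **(T2)** $\tau_S(RPw_0)=\sum_i\alpha_i\,\tau_{S\cup\{i\}}(RP)$ for all $|S|\le1$ and all $P\in\mathcal P_1$.
- **(T3)** $\sum_SQ_S\,\tau_S(RP)=0$ for all $Q\in\mathcal Q$ and all $P\in\mathcal P_1$.

Since the characteristic is two, each identity is $\mathbb F_2$-linear in each of $\tau$, $R$ and $P$ separately. Define

$$\mathcal C=\{c:(c,R)\text{ passes for every }R\in\mathcal P_1\},\qquad\lambda(c)=c_\emptyset(1).$$

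Taking $R=P=1$ in (T1) shows that $\lambda(c)\in\mathbb F_2$.

> **Algorithm 2: Decoding the label from a table $\tau$**
>
> 1. Find a nonzero $R\in\mathcal P_1$ with $\deg R^*\le t$ such that $(\tau,R)$ passes.
> 2. Find $c'\in\mathcal C$ such that $c'_S(RP)=\tau_S(RP)$ for all $S$ and all $P\in\mathcal P_1$.
> 3. Output $\lambda(c')$. If either search fails, output $0$.

Both searches are linear systems over $\mathbb F_2$. As in Welch–Berlekamp decoding, multiplication by $R$ is meant to cancel the errors. Appendix B shows that any failure to cancel them yields a solution of $\mathcal Q$.

### 3.2 Finding a Hamming cube in a representation

**Theorem 3.2.** *There is an absolute constant $c_1>0$ with the following property. For any origin-symmetric convex bodies $K,B$ in an $r$-dimensional space, there are $1\le m\le r$ and $v_1,\dots,v_m\in B$ such that*

$$\Big\|\sum_{j=1}^ma_jv_j\Big\|_K\ \ge\ \frac{c_1\,G(K,B)}{\log^{5/2}(2r)}\cdot\frac{\|a\|_1}{m}\qquad\text{for all }a\in\mathbb R^m .$$

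Encode $c\in\{0,1\}^m$ as $\sum_jc_jv_j$. Changing one bit moves the point by a vector of $B$. Changing a constant fraction of the bits moves it by at least $G/\mathrm{polylog}(r)$ in the margin norm. Because the inequality holds for real coefficients, convex optimization recovers most bits from a perturbed point. The proof is in Appendix C.

## 4 Hardness of Certified Robustness in Every Representation

Call $D$ *$\varepsilon$-paired* if there is a random triple $(x,x',y)$ with $\|x-x'\|_{\rm cert}\le\varepsilon$ such that both $(x,y)$ and $(x',1-y)$ have law $D$. On such a distribution, every classifier has robust accuracy at most $1/2$ at radius $\varepsilon$.

**Theorem 4.1.** *Let $\Pi=I$, let both norms be $\ell_\infty$, and fix $\delta\in(0,1/2)$. A deterministic polynomial-time reduction maps $\mathcal Q$ to an instance $(f,D)$, with balanced labels and data in $[0,1]^n$, such that:*

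*(a) If $\mathcal Q$ is unsatisfiable, the instance has margin $0.49$.*

*(b) If $\mathcal Q$ is satisfiable, $D$ is $n^{-1/2+\delta}$-paired.*

*Consequently, a randomized polynomial-time defense that converts margin $0.49$ into radius $n^{-1/2+\delta}$ for all large $n$ exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if accuracy is required only for balanced data in $[0,1]^n$.*

**Theorem 4.2.** *Fix an efficient sequence of geometries and constants $\rho,\delta>0$. If a defense with polynomial-size randomized circuits converts margin $\rho$ into radius $\rho\,n^\delta/G$ for all large $n$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The proofs are in Appendix D. Theorem 4.2 matches Proposition 2.1 up to a factor $O(n^\delta)$. It does not confine the data to the unit cube or to $V$.

**Data that lie in the subspace.** Suppose that accuracy is required only for distributions supported on $V$. Then Proposition 2.1, with half the radius, and Theorem 4.2 both hold with $B$ replaced by

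$$B_0=\{v\in V:\|v\|_{\rm cert}\le1\}.$$

For the upper bound, abstain outside $V$, and deploy the smoothed classifier composed with a $\|\cdot\|_{\rm cert}$-nearest-point map onto $V$. This map sends the $\varepsilon$-ball around $x\in V$ into $x+2\varepsilon B_0$. For the lower bound, apply Theorem 3.2 to $(K,B_0)$ and take $u_j=v_j\in V$ in Appendix D.2.

## 5 Related Work

Lower bounds for noise-based certification appear in [BDMZ20, KLGF20, YDH+20]. They are unconditional and concern smoothing schemes. Ours are conditional and cover every efficient defense. Blum et al. proposed dimension reduction as a way around their bound. Projected smoothing was developed in [AJRV20] and [PAS23], and the $\infty\to2$ norm as a measure of a representation comes from [ACCV19]. Optimizing a Gaussian covariance as in (1) is familiar in differential privacy; see, for example, Nikolov and Tang [NT24].

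Katz et al. [KBD+17] and Weng et al. [WZC+18] prove hardness of verifying a fixed network. The results of [BLPR19, DNV19] show that robust classifiers can be hard to learn. In our setting a perfectly robust classifier is part of the input. Goldwasser et al. [GKVZ22] use cryptography to plant undetectable backdoors, and study smoothing as a way to neutralize them. We are not aware of an earlier NP-hardness result for defenses that may replace the classifier, or of a matching computational lower bound for each geometry.

*Hardness of decoding.* Binary tables with linear constraints on their power sums come from the polynomial-factor hardness of the closest vector problem in [Ope26]. Song [Son26] reached the factor $m^{1-\epsilon}$ for nearest codeword; see also [Gao26]. An earlier PCP-free reduction is given in [BGR25]. The substitution $P\mapsto P^*$ is from Parvaresh–Vardy codes [PV05, GUV09], and decoding by an error-locating multiplier is from [WB86]. We claim no novelty for the distance gap or for these ingredients. What Theorem 3.1 adds is a decoder that is correct on every unsatisfiable instance.

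*Convex geometry.* The proof of Theorem 3.2 combines John's contact-point argument [Joh48], the use of $K$-convexity as in [FT79, Pis89], and restricted invertibility [BT87, SS12]. Its last step is a random coordinate selection of the kind used in [Elt83, GM97].

## 6 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the Gaussian optimization problem (1) determines the exponent of the worst-case loss in every efficient geometry. A polynomial improvement must therefore use further properties of the network or the data.

Our hard networks are deep and simulate an algebraic decoder, so the results do not rule out better certificates for shallow or naturally trained networks. It would be interesting to know how simple the hard networks can be, and whether the factor $n^\delta$ can be made polylogarithmic under an exponential-time hypothesis alone.

## References

[ACCV19] P. Awasthi, V. Chatziafratis, X. Chen, A. Vijayaraghavan. Adversarially robust low dimensional representations. arXiv:1911.13268.

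[AJRV20] P. Awasthi, H. Jain, A. S. Rawat, A. Vijayaraghavan. Adversarial robustness via robust low rank representations. arXiv:2007.06555.

[BDMZ20] A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. arXiv:2002.03517.

[BGR25] V. Bhattiprolu, V. Guruswami, X. Ren. PCP-free APX-hardness of nearest codeword and minimum distance. arXiv:2503.11131.

[BLPR19] S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. ICML, 2019.

[BT87] J. Bourgain, L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math., 1987.

[CRK19] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[DNV19] A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. COLT, 2019.

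[Elt83] J. Elton. Sign-embeddings of $\ell_1^n$. Trans. Amer. Math. Soc., 1983.

[FT79] T. Figiel, N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. Israel J. Math., 1979.

[Gao26] S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211.

[GKVZ22] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GM97] A. Giannopoulos, V. Milman. Low $M^*$-estimates on coordinate subspaces. J. Funct. Anal., 1997.

[GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM, 2009.

[Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume, 1948.

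[KBD+17] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV, 2017.

[KLGF20] A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. arXiv:2002.03239.

[LAG+19] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.

[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[NT24] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.

[Ope26] OpenAI. Report, 2026, Chapter 7 ($n^{1/400}$-hardness of the closest vector problem), as cited in [Son26].

[PAS23] S. Pfrommer, B. Anderson, S. Sojoudi. Projected randomized smoothing for certified adversarial robustness. arXiv:2309.13794.

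[Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[PV05] F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS, 2005.

[Sho90] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. Math. Comp., 1990.

[Son26] Z. Song. Hardness of Euclidean closest vector within $n^{1/2-\epsilon}$ and binary nearest codeword within $n^{1-\epsilon}$. Cryptology ePrint 2026/1655.

[SS12] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel J. Math., 2012.

[WB86] L. Welch, E. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.

[WZC+18] T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. ICML, 2018.

[YDH+20] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. arXiv:2002.08118.

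## A Basic Propositions and Proofs

**Proof of Proposition 2.1.** Let $p_y(x)$ be the probability that one vote equals $y$, and let $g(x)$ maximize $p_y(x)$. Suppose $\|z\|_{\rm cert}\le\sigma/2$. By admissibility, the total variation distance between $\xi$ and $\xi+\Pi z$ is at most

$$\frac{\|\Sigma^{-1/2}\Pi z\|_2}{\sigma\sqrt{2\pi}}<0.2.$$

Hence $p_y(x)\ge0.7$ implies that $g=y$ on the ball of radius $\sigma/2$ around $x$. By Hoeffding's inequality, a label with $p_y(x)<0.7$ is output with probability at most $\beta/2$. This proves soundness.

Markov's inequality gives $\|\xi\|_K\le\rho/2$ with probability at least $0.99$. The projected rounding error has $K$-norm at most $\rho/2$. So $p_y(x)\ge0.99$ at every data point of an instance of margin $\rho$, and $y$ is output with probability at least $1-\beta/2$.

Finally, efficiency puts the eigenvalues of $\sigma^2\Sigma$ and the nonzero $\Pi_{ii}$ between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. Each coordinate of $\Pi x+\xi$ is therefore identically zero or has variance at least $2^{-\mathrm{poly}(n)}$. With $\sigma\Sigma^{1/2}$ hardwired to polynomially many bits, a circuit generates all the rounded samples within total variation distance $\beta/2$. ∎

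**Proof of Proposition 2.2.** Let $\zeta$ be a standard Gaussian on $V$. If $K=B$, admissibility gives $\|\xi\|_K\ge\|\Sigma^{-1/2}\xi\|_2$. Thus $G\ge\mathbb E\|\zeta\|_2\ge c_0\sqrt r$. This proves the lower bounds in (a) and (b), and in (d) for $p\ge2$. The upper bound in (a) follows from $\Sigma=I_V$.

(b) Among all $X\succeq0$ with $X_{ii}\le1$, choose one that maximizes the determinant of $\Sigma=\Pi X\Pi$ on $V$. For $\|z\|_\infty\le1$, the matrix $zz^\top$ is feasible. Differentiating $\log\det$ along the segment towards it gives $(\Pi z)^\top\Sigma^{-1}\Pi z\le r$. So $r\Sigma$ is admissible, and

$$G\le\sqrt r\ \mathbb E_{\xi\sim N(0,X)}\|\xi\|_\infty\le\sqrt{2r\ln(2n)}.$$

(c) Put $d_i=\sqrt{\Pi_{ii}}$ and $T=\sum_id_i$. Coordinates with $d_i=0$ are annihilated by $\Pi$ and may be ignored. Let $X=\operatorname{diag}(T/d_i)$. Every $z$ in the cube has $z^\top X^{-1}z\le1$, so $\Pi X\Pi$ is admissible. Its trace is $T^2$, which gives $G\le T$. Conversely, every admissible $\Sigma$ satisfies

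$$\|\zeta\|_1=\max_{\|z\|_\infty\le1}\langle\zeta,\Pi z\rangle\le\|\Sigma^{1/2}\zeta\|_2.$$

Taking expectations gives $c_0T\le G$.

(d) The upper bounds follow from $\Sigma=n^{1-2/p}I$ for $p\ge2$ and $\Sigma=I$ for $p\le2$. For the remaining lower bound, $e_i\in B$ forces $\Sigma_{ii}\ge1$. Hence $\mathbb E\|\xi\|_p\ge n^{1/p-1}\,\mathbb E\|\xi\|_1\ge c_0n^{1/p}$. ∎

**Lemma A.1.** *If $D$ is $\varepsilon$-paired, every defense that is sound at radius $\varepsilon$ has certified accuracy at most $(1+\beta)/2$, whatever the network.*

*Proof.* Fix the seed, its classifier $g$, and a triple $(x,x',y)$. If $g(x')\ne y$, the defense outputs $y$ at $x$ with probability at most $\beta$. If $g(x')=y$, it outputs $1-y$ at $x'$ with probability at most $\beta$. The two success probabilities thus sum to at most $1+\beta$. Now average. ∎

The next lemma lets a continuous network simulate a circuit on entire real balls.

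**Lemma A.2.** *Let $\mathcal B$ be a Boolean circuit that labels the points of $2^{-b}\mathbb Z^n\cap[-2^{b+1},2^{b+1}]^n$. In time $\mathrm{poly}(n,b,|\mathcal B|)$ one can build a ReLU network $f$ with the following property. If $x\in[-2^b,2^b]^n$ and $\mathcal B$ gives label $y$ to every grid point within $\ell_\infty$ distance $2^{-b}$ of $x$, then $f(x)=y$.*

*Proof.* Rescale and translate so that the grid consists of nonnegative integers. Let $J=2n+1$ and

$$\psi(u)=\operatorname{ReLU}(Ju)-\operatorname{ReLU}(Ju-1).$$

Suppose $u\in[0,2^\ell)$ has fractional part at least $1/J$. Then $\psi(u-2^{\ell-1})$ is the leading bit of the $\ell$-bit integer $\lfloor u\rfloor$. Subtracting its contribution and repeating extracts all the bits. On bits, the maps $1-a$ and $\operatorname{ReLU}(a+a'-1)$ implement NOT and AND.

Apply this simulation of $\mathcal B$ to the $J$ points $x+(j/J)\mathbf 1$, for $0\le j<J$, and clip each output to $[0,1]$. Each coordinate has fractional part below $1/J$ for exactly one $j$. So at least $n+1$ copies evaluate $\mathcal B$ correctly at a grid point within distance $1$ of $x$. The outputs sum to at least $n+1$ if $y=1$, and to at most $n$ if $y=0$. Threshold the sum at $n+1/2$. ∎

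## B Analysis of the Decoder

The following lemma is used twice: to cancel the errors, and to show that the decoded label is unique.

**Lemma B.1.** *Suppose $\mathcal Q$ is unsatisfiable. Let $R,U\in\mathcal P_1$ be nonzero, with $\deg R^*\le t$ and $\deg U^*\le t$. Suppose that $(\tau,R)$ passes and that $\tau_S(RUP)=0$ for all $S$ and all $P\in\mathcal P_1$. Then $\tau_S(RP)=0$ for all $S$ and all $P\in\mathcal P_1$.*

*Proof.* For $A\in\mathbb L[X]$ of degree less than $h^s$, set $\phi_S(A)=\tau_S(R\widehat A)$. We must show that every $\phi_S$ is zero. Applying (T0) to $P-\widehat{P^*}$ gives

$$\tau_S(RP)=\phi_S(P^*)\qquad\text{whenever }P\in\mathcal P_3\text{ and }\deg P^*<h^s. \tag{2}$$

*Passing to a finite algebra.* Take $P=U\widehat A$ in (2). By hypothesis, $\phi_S$ vanishes on every multiple of $U^*$ of degree less than $h^s$. So $\phi_S(A)$ depends only on $A$ modulo $U^*$, and $\phi_S$ defines a linear functional on $\mathbb L[X]/(U^*)$. If $U^*$ is constant, we are done.

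Every element of this algebra has a representative $A$ of degree less than $t$. For such $A$, the polynomials $R\widehat A^2$ and $\widehat Aw_0$ lie in $\mathcal P_3$, and their images under $*$ have degree less than $3t\le h^s$. By (2), the tests (T1)–(T3) give the following identities on the whole algebra:

$$\phi_S(R^*A^2)=\phi_S(A)^2, \tag{3}$$

$$\phi_S(XA)=\sum_i\alpha_i\,\phi_{S\cup\{i\}}(A)\quad(|S|\le1),\qquad\sum_SQ_S\,\phi_S(A)=0\quad(Q\in\mathcal Q). \tag{4}$$

Extend scalars to the algebraic closure of $\mathbb L$. The linear identities (4) persist. So does (3), because both sides are additive in $A$ and are multiplied by $\gamma^2$ when $A$ is multiplied by a scalar $\gamma$.

*Removing multiplicities.* Iterating (3) gives

$$\phi_S(A)^{2^j}=\phi_S\big((R^*)^{2^j-1}A^{2^j}\big).$$

Hence $\phi_S$ vanishes on nilpotent elements. These are the polynomials that vanish at all roots of $U^*$. It follows that

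$$\phi_S(A)=\sum_\theta a_S(\theta)A(\theta)$$

for some coefficients $a_S(\theta)$, where $\theta$ ranges over the distinct roots of $U^*$.

*Extracting a solution.* Suppose that some coefficient at a root $\theta$ is nonzero. Choose $A$ equal to $1$ at $\theta$ and $0$ at the other roots. Then (3) says that $a_S(\theta)R^*(\theta)=a_S(\theta)^2$ for every $S$. So $R^*(\theta)\ne0$, and the numbers $b_S=a_S(\theta)/R^*(\theta)$ lie in $\mathbb F_2$ and are not all zero. By (4),

$$\theta\,b_S=\sum_i\alpha_i\,b_{S\cup\{i\}}\quad(|S|\le1),\qquad\sum_SQ_Sb_S=0\quad(Q\in\mathcal Q). \tag{5}$$

Recall that the $\alpha_i$ are linearly independent over $\mathbb F_2$. If $b_\emptyset=0$, the first identity with $S=\emptyset$ forces every $b_{\{i\}}=0$. With $S=\{j\}$ it then forces every $b_{\{i,j\}}=0$, a contradiction.

Thus $b_\emptyset=1$. Put $z_i=b_{\{i\}}$, so that $\theta=\sum_i\alpha_iz_i$. Taking $S=\{j\}$ and comparing coefficients gives $b_{\{i,j\}}=z_iz_j$. The second identity in (5) now says that $z$ satisfies $\mathcal Q$, which is impossible. ∎

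**Proof of Theorem 3.1.**

*Unsatisfiable systems.* Let $\tau=c+e$ with $c\in\mathcal C$ and $|e|\le t$. The space $\{U\in\mathcal P_1:\deg U^*\le t\}$ has dimension $t+1$ over $\mathbb L$. So it contains a nonzero $U$ that vanishes at every $w$ occurring in the support of $e$. Then $e_S(UP)=0$ for every polynomial $P$. In particular $(e,U)$ passes. Since $(c,U)$ passes too, so does $(\tau,U)$. Step 1 of Algorithm 2 therefore succeeds.

Let $R$ be any polynomial returned by Step 1. By linearity, $(e,R)$ passes. Lemma B.1 gives $e_S(RP)=0$ for all $S$ and all $P\in\mathcal P_1$. Hence $c$ is a solution in Step 2.

Let $c'$ be any solution in Step 2. Then $(c-c',1)$ passes, and $(c-c')_S(RP)=0$ for all $S$ and all $P\in\mathcal P_1$. Apply Lemma B.1 to the table $c-c'$, with $(1,R)$ in place of $(R,U)$. It gives $(c-c')_\emptyset(1)=0$, that is, $\lambda(c')=\lambda(c)$.

*Satisfiable systems.* Let $z$ be a solution and let $\theta=\sum_i\alpha_iz_i$. For $0\le j<s$, let $W_j\in\mathbb F_q[Y]$ be the polynomial of degree less than $k$ with $W_j(\alpha)=\theta^{h^j}$. Write $W=(W_0,\dots,W_{s-1})$ and define

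$$d(p,w,S)=z^S\cdot\mathbf 1[w=W(p)].$$

For $P\in\mathcal P_4$, the polynomial $P(W(Y))$ has degree less than $4shk\le q$. Lagrange interpolation gives

$$d_S(P)=z^S\sum_p\Lambda_p(\alpha)P(W(p))=z^SP(W(\alpha))=z^SP^*(\theta).$$

Every argument in (T0)–(T3) lies in $\mathcal P_4$, and substituting this formula verifies all four tests. So $d\in\mathcal C$ and $\lambda(d)=1$. For $k\ge2$ there are at most $k^2$ sets $S$, so $|d|\le qk^2$.

*Parameters.* Take $s=\lceil3/\eta\rceil$ and $\kappa=\eta/(3(s+2))$. Add unused variables so that $k=\lfloor m^\kappa\rfloor$. Let $h$ be the largest integer with $(8shk)^{s+1}k^2\le m$. Then $h\to\infty$ with $m$. Since $q<8shk$, a table has at most $m$ entries, and we pad it with zeros to length $m$. For large $m$,

$$t=\Omega_\eta\big(m^{s/(s+1)}/k^{s+2}\big)=\Omega_\eta(m^{1-2\eta/3})\ge m^{1-\eta},\qquad qk^2\le m^{1/(s+1)+2\kappa}\le m^\eta.$$

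Finite fields of characteristic two can be constructed in deterministic polynomial time [Sho90]. Every space above has dimension $\mathrm{poly}(m)$ over $\mathbb F_2$, and it suffices to impose the tests on $\mathbb F_2$-bases. Gaussian elimination therefore constructs $\mathcal C$ and implements Algorithm 2 in polynomial time. ∎

## C Proof of Theorem 3.2

Write $\mathrm{gw}(W)=\mathbb E\sup_{x\in W}\langle\zeta,x\rangle$, where $\zeta$ is a standard Gaussian. We use three known results.

**Fact C.1** ($K$-convexity [Pis89, Chapter 2]). *Let $F$ be a square-integrable function of $\zeta$ with values in an $r$-dimensional normed space, and let $M=\mathbb E[F(\zeta)\zeta^\top]$. Then $(\mathbb E\|M\zeta\|^2)^{1/2}\le O(\log 2r)\,(\mathbb E\|F(\zeta)\|^2)^{1/2}$.*

**Fact C.2** (restricted invertibility [SS12]). *If $x_1,\dots,x_N\in\mathbb R^i$ satisfy $\sum_jx_jx_j^\top=I$, there is a set $J$ of $\lfloor i/4\rfloor$ indices such that $\|\sum_{j\in J}a_jx_j\|_2^2\ge\frac{i}{4N}\|a\|_2^2$ for all $a\in\mathbb R^J$.*

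**Fact C.3** (Gaussian comparison and contraction [LT91, Chapters 3–4]). *Let $W$ be bounded and origin-symmetric. Then $\mathrm{gw}(TW)\le\|T\|_{2\to2}\,\mathrm{gw}(W)$ for every linear map $T$. For independent uniform signs $\chi_j$, we have $\mathbb E\sup_{x\in W}\sum_j\chi_j|x_j|\le\sqrt{2\pi}\,\mathrm{gw}(W)$.*

**Step 1: optimality of the covariance.** Choose coordinates in which a minimizer of (1) is the identity. Then $B$ lies in the Euclidean unit ball and $G=\mathbb E\|\zeta\|_K$. The set $Z=\{v\in B:\|v\|_2=1\}$ is compact. It is nonempty, since otherwise the covariance could be shrunk.

Let $F$ be the gradient of $\|\cdot\|_K$. It exists almost everywhere and has dual norm $1$. Put $M=\mathbb E[F(\zeta)\zeta^\top]$. Homogeneity and dominated convergence give

$$\operatorname{tr}M=G,\qquad\frac{d}{d\gamma}\,\mathbb E\|(I+\gamma A)\zeta\|_K\Big|_{\gamma=0}=\langle M,A\rangle$$

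for every matrix $A$.

We claim that $C=M/G$ lies in the convex hull of $\{vv^\top:v\in Z\}$. Otherwise some matrix $A$ strictly separates $C$ from this hull. Both $C$ and the matrices $vv^\top$ have trace $1$. So, after subtracting a multiple of $I$ from $A$, we may assume that

$$\langle M,A\rangle<0<v^\top Av\qquad\text{for all }v\in Z.$$

Uniformly on $B$,

$$\|(I+\gamma A)^{-1}v\|_2^2=\|v\|_2^2-2\gamma\,v^\top Av+O(\gamma^2).$$

Near $Z$, the quantity $v^\top Av$ is bounded below by a positive number. On the rest of $B$, the norm $\|v\|_2$ is bounded away from $1$. So the right side is at most $1$ on $B$ for small $\gamma>0$. The covariance of $(I+\gamma A)\zeta$ is then admissible and has value less than $G$. This contradiction proves the claim.

In particular, $C$ is symmetric and positive semidefinite. Fact C.1, applied in the dual norm, gives

$$\mathrm{gw}(CK)=\frac1G\,\mathbb E\sup_{x\in K}\langle M\zeta,x\rangle\le\frac{O(\log2r)}{G}. \tag{6}$$

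**Step 2: well-conditioned contact points.** Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $C$, and let $H_r=\sum_{j\le r}1/j$. The eigenvalues sum to $1$, so some $i$ has $i\mu_i\ge1/H_r$. Let $E$ be the span of the first $i$ eigenvectors, and let $P_E$ be the orthogonal projection onto $E$.

Approximate the convex combination from Step 1 using rational weights. This gives a list $v_1,\dots,v_N\in Z$, with repetitions allowed, such that on $E$,

$$T_0:=\sum_{j=1}^N(P_Ev_j)(P_Ev_j)^\top\succeq\frac{N\mu_i}{2}I.$$

Apply Fact C.2 to the vectors $T_0^{-1/2}P_Ev_j$. If $i<4$, instead choose one vector with $\|P_Ev_j\|_2^2\ge i\mu_i/2$, which exists by taking traces. After relabeling, we have $m_1\ge i/7$ vectors with

$$\Big\|\sum_{j\le m_1}a_jP_Ev_j\Big\|_2^2\ge\frac{i\mu_i}{8}\|a\|_2^2\ge\frac{\|a\|_2^2}{8H_r}.$$

Let $T$ be the pseudoinverse of the matrix with columns $P_Ev_1,\dots,P_Ev_{m_1}$, and put $\Phi=TP_E$. Then $\Phi v_j=e_j$ and $\|T\|_{2\to2}\le\sqrt{8H_r}$. Also $P_E=T'C$, where $T'$ inverts $C$ on $E$ and vanishes on $E^\perp$. Its norm is $1/\mu_i\le iH_r$. By (6) and Fact C.3,

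$$\mathrm{gw}(\Phi K)\le\sqrt8\,iH_r^{3/2}\,\mathrm{gw}(CK)=O\Big(\frac{m_1\log^{5/2}(2r)}{G}\Big). \tag{7}$$

**Step 3: keeping half of the points.** For signs $\chi\in\{\pm1\}^{m_1}$, let

$$Y(\chi)=\sup_{x\in\Phi K}\sum_j\chi_j|x_j|\ge0,\qquad J=\{j:\chi_j=1\}.$$

By Fact C.3 and Markov's inequality, $Y(\chi)\le3\sqrt{2\pi}\,\mathrm{gw}(\Phi K)$ with probability at least $2/3$. Also $|J|\ge m_1/2$ with probability at least $1/2$. Fix signs with both properties, and let $m=|J|$.

For nonzero $a$ supported on $J$, put $v=\sum_{j\in J}a_jv_j$. Since $\Phi v=a$, we have $v\ne0$ and $a/\|v\|_K\in\Phi K$. Therefore

$$\frac{\|a\|_1}{\|v\|_K}=\sum_j\chi_j\frac{|a_j|}{\|v\|_K}\le Y(\chi)=O\Big(\frac{m\log^{5/2}(2r)}{G}\Big),$$

where the last step uses (7). The vectors $(v_j)_{j\in J}$ prove the theorem. ∎

## D From Codes to Hard Instances

Both reductions choose an encoding $x:\{0,1\}^m\to\mathbb R^n$. They let $D$ be the law of $(x(c),\lambda(c))$, where $c$ is uniform in the code of Theorem 3.1. If $\mathcal Q$ is satisfiable, the map $c\mapsto c+d$ preserves the uniform distribution on $\mathcal C$, flips the label, and changes at most $m^\eta$ bits. So $D$ is $\varepsilon$-paired as soon as changing $m^\eta$ bits moves $x(c)$ by at most $\varepsilon$.

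### D.1 Proof of Theorem 4.1

Take $\eta=\delta/2$. Let $m$ be a power of two, polynomial in the size of $\mathcal Q$ and large enough for Theorem 3.1. If $\lambda$ vanishes on $\mathcal C$, then $\mathcal Q$ is unsatisfiable. In that case output the uniform distribution on $(\mathbf 0,0)$ and $(\mathbf 1,1)$, with the network that thresholds its first coordinate at $1/2$. Otherwise the labels $\lambda(c)$ are balanced.

*The encoding.* Let $H$ be the $m\times m$ Hadamard matrix with entries $\pm1$, and let $\Delta=\lfloor m^{(1-\eta)/2}/2\rfloor$. Put

$$u(c)=(Hc+m\mathbf 1)/\Delta\in[0,2m]^m.$$

Let $\ell=\log_2(4m)$. Let $\gamma:[0,4m-1]\to[0,1]^\ell$ send each integer to its binary reflected Gray code and interpolate linearly in between. Consecutive Gray codes differ in one coordinate. So $\gamma$ is $1$-Lipschitz in $\ell_\infty$, and each $\gamma(u)$ has at most one coordinate outside $\{0,1\}$. Set $n=m\ell$ and

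$$x(c)=\big(\gamma(u_1(c)),\dots,\gamma(u_m(c))\big)\in[0,1]^n.$$

Changing $m^\eta$ bits moves $x(c)$ by at most $m^\eta/\Delta=O(m^{-1/2+3\delta/4})$. For large $m$ this is at most $n^{-1/2+\delta}$, which proves (b).

*The network.* Suppose $\|\tilde x-x(c)\|_\infty<1/2$. Rounding block $j$ of $\tilde x$ to $\{0,1\}^\ell$ gives $\gamma(\lfloor u_j(c)\rfloor)$ or $\gamma(\lceil u_j(c)\rceil)$. Inverting the Gray code gives an integer vector $\tilde u$ with $\|\tilde u-u(c)\|_\infty\le1$. The vector $\tilde c=H^\top(\Delta\tilde u-m\mathbf 1)/m$ satisfies

$$\|\tilde c-c\|_2=\Delta\|\tilde u-u(c)\|_2/\sqrt m\le\Delta.$$

Rounding $\tilde c$ to $\{0,1\}^m$ therefore makes at most $4\Delta^2\le m^{1-\eta}$ errors. If $\mathcal Q$ is unsatisfiable, applying $\mathrm{Dec}$ returns $\lambda(c)$.

Turn this circuit into a network by Lemma A.2 with $b=7$. Since $0.49+2^{-7}<1/2$, part (a) follows.

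*The equivalence.* A defense as in the theorem has certified accuracy at least $1/2+\beta$ when $\mathcal Q$ is unsatisfiable. By Lemma A.1, it has accuracy at most $1/2+\beta/2$ when $\mathcal Q$ is satisfiable. Running $O(\beta^{-2})$ independent trials distinguishes the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

Conversely, deciding whether a ReLU network changes its label in a given $\ell_\infty$ ball is in NP: guess the activation pattern and solve a linear program. If $\mathrm{NP}\subseteq\mathrm{BPP}$, a defense can decide this at radius $0.49$ with error at most $\beta$, and output $f(x)$ when the label does not change. This defense is sound with $g=f$, and has accuracy at least $1-\beta$ on instances of margin $0.49$. ∎

### D.2 Proof of Theorem 4.2

We may assume $\delta<1$. Put $\varepsilon=\rho n^\delta/G$. Take $v_1,\dots,v_m$ from Theorem 3.2, and choose $u_j$ with $\|u_j\|_{\rm cert}\le1$ and $\Pi u_j=v_j$.

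Efficiency gives $2^{-\mathrm{poly}(n)}\le G\le2^{\mathrm{poly}(n)}$. We may therefore shrink the $u_j$ slightly and replace them by rational vectors with polynomially many bits, losing only a constant factor in Theorem 3.2. Continue to write $v_j=\Pi u_j$. For some $\Gamma=\Theta(G/\log^{5/2}(2n))$,

$$\Big\|\sum_ja_jv_j\Big\|_K\ge\Gamma\,\|a\|_1/m\qquad\text{for all }a\in\mathbb R^m. \tag{8}$$

These vectors depend only on $n$ and are hardwired into the reduction.

A convex function with an approximate evaluation oracle can be minimized over a box, to any prescribed number of bits, in oracle-polynomial time [GLS88, Section 4.3]. For $v\in V$ we have

$$\|v\|_K=\min_z\|v+(I-\Pi)z\|_{\rm mar},$$

and $z$ may be restricted to a box whose side has polynomially many bits. So polynomial-size circuits can approximate $\|\cdot\|_K$, and can approximately minimize its composition with a rational affine map over $[0,1]^m$.

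When we apply Lemma A.2 below, we take $b=\mathrm{poly}(n)$ large enough that all relevant inputs are in range and the projected digitization error has $K$-norm at most $\rho/4$. To obtain margin $\rho$ at a data point $x$, it then suffices that the circuit is correct on all grid points $\tilde x$ with

$$\|\Pi\tilde x-\Pi x\|_K\le5\rho/4. \tag{9}$$

*Case 1: $m<n^{\delta/2}$.* Choose a rational $\nu$ between $4\rho m/\Gamma$ and $5\rho m/\Gamma$, with polynomially many bits. Let $D$ be uniform on $(\mathbf 0,0)$ and $(\nu u_1,1)$. By (8), $\|\nu v_1\|_K\ge4\rho$. Comparing an approximation of $\|\Pi\tilde x\|_K$ with $2\rho$ therefore gives a network of margin $\rho$.

For large $n$ we have $\nu\le\varepsilon$, so $D$ is $\varepsilon$-paired. By Lemma A.1, this contradicts the assumed accuracy of the defense. So this case does not occur for large $n$.

*Case 2: $m\ge n^{\delta/2}$.* Apply Theorem 3.1, with $\eta=\delta/3$, to a system $\mathcal Q$ in at most $n^{\kappa\delta/2}$ variables. Choose a rational $\nu$ between $6\rho m^\eta/\Gamma$ and $7\rho m^\eta/\Gamma$, with polynomially many bits, and set

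$$x(c)=\nu\sum_jc_ju_j.$$

Changing $m^\eta$ bits moves $x(c)$ by at most $7\rho m^{2\eta}/\Gamma$ in the certificate norm. Since $m\le n$, this is at most $\varepsilon$ for large $n$. So $D$ is $\varepsilon$-paired if $\mathcal Q$ is satisfiable.

Given $\tilde x$ satisfying (9) with $x=x(c)$, the circuit finds $\tilde c\in[0,1]^m$ with

$$\Big\|\Pi\tilde x-\nu\sum_j\tilde c_jv_j\Big\|_K\le3\rho/2.$$

It can do so because $c$ attains a value of at most $5\rho/4$. The triangle inequality and (8) give

$$\|\tilde c-c\|_1\le\frac{3\rho m}{\nu\Gamma}\le\frac{m^{1-\eta}}2.$$

The circuit rounds $\tilde c$, making at most $m^{1-\eta}$ errors, and applies $\mathrm{Dec}$. If $\mathcal Q$ is unsatisfiable, the resulting network has margin $\rho$.

As in D.1, estimating the certified accuracy of the defense decides whether $\mathcal Q$ is satisfiable. We obtain randomized circuits of size $\mathrm{poly}(n)$ for quadratic systems in $n^{\kappa\delta/2}$ variables. Amplifying the success probability and fixing the random bits gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
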